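# Critical horizons for blind Gaussian prediction without a spectral lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the blind prediction of a stationary Gaussian series from $N$ observations when the spectral density may vanish. The autocorrelations satisfy $|r_k|\le Le^{-\beta|k|^\gamma}$, with $L$ large enough. The risk is the worst excess mean squared error over unit-variance linear combinations of the next $H$ values. For $1/2<\gamma<1$, the minimax risk is $\min(1,H^{2\gamma/(2\gamma-1)}/N)$, up to powers of $\log N$. For $\gamma=1/2$, it tends to $0$ or to $1$ according as the limit of $H/\log N$ is below or above $\beta^2/(16\pi)$, and we find its exact exponent. For $\gamma\ge1$, it is $1/N$ at every horizon, up to powers of $\log N$.

**MSC:** 62M20, 62C20, 60G25.

## Introduction

A forecaster who sees one finite path of a stationary Gaussian series must use it both to learn the covariance and to forecast. Espinasse, Gamboa and Loubes [5] call this *blind prediction*. They measure the worst excess error over all unit-variance linear combinations of the next $H$ values, with $H\to\infty$. They obtain a polynomial rate when the spectral density has Sobolev regularity and is bounded below by a known positive constant. A positive lower bound is also standard in autoregressive approximation [6, 8]. It fails for overdifferenced series and for many filtered series.

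We determine how far this assumption can be traded for smoothness. No Sobolev condition can replace it. For autocorrelations bounded by $Le^{-\beta|k|^\gamma}$, with $L$ large, the answer depends on how far ahead one looks.

| Decay | Horizons at which the minimax risk tends to zero |
|---|---|
| $\gamma<1/2$ | none |
| $\gamma=1/2$ | up to $\frac{\beta^2}{16\pi}\log N$, with a sharp constant |
| $1/2<\gamma<1$ | up to $N^{1-1/(2\gamma)}$, within logarithmic factors |
| $\gamma\ge1$ | all |

The closest earlier work concerns one-step prediction for a single, known density. Rosenblatt [11] found a power law for a density with a zero of type $e^{-c/|x|}$; see the survey [1]. Borichev, Kononova and Sodin [2] treat general deep zeros. We borrow two devices from them: comparison with a regularized density through the Remez inequality, and Taylor truncation of an outer function. The first row of the table reflects the known discontinuity of the prediction error as a function of the density (see [9]). The exponent $1/2$ also appears in Carleson's work on uniqueness sets [3]. We know of no earlier bounds, blind or not, that identify the other rows.

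Our predictor uses exponential weights [4] and the conversion of sequential forecasts by stationarity, as in [7]. The interpolation argument in Lemma 2.1(a) is in the spirit of [10].

Section 1 fixes the notation and Section 2 builds the predictor. Section 3 states the rates. Section 4 gives the lower bounds, which hold even when the covariance is known. The proofs are in Section 5.

## 1 Notation and preliminary facts

Let $(X_t)_{t\in\mathbb Z}$ be a centered real stationary Gaussian series with spectral density $f(x)=\sum_k r_ke^{ikx}$. For $\gamma,\beta,L>0$, set
$$\mathcal F=\mathcal F(\gamma,\beta,L)=\{f\ge0\text{ even}:\ r_0=1,\ |r_k|\le Le^{-\beta|k|^\gamma}\text{ for }k\ne0\}.$$
A *blind predictor* assigns to each $u\in\mathbb R^H$ a measurable function $\hat Y$ of $X_{-N},\dots,X_{-1}$, which forecasts $Y=\sum_{j<H}u_jX_j$. The minimax version of the global risk of [5] is
$$\mathcal R_{N,H}=\inf_{\hat Y}\ \sup_{f\in\mathcal F}\ \sup_{u:\operatorname{Var}Y\le1}\mathbb E\big(\hat Y-\mathbb E[Y\mid X_i,\ i<0]\big)^2 .$$
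It is nondecreasing in $H$. The zero predictor shows that it is at most $1$.

Throughout, $\Lambda=\log N$ and $N$ is large. Constants $c,C>0$ depend only on $(\gamma,\beta,L)$ unless stated otherwise. We put $B=3+L\sum_{k\neq0}e^{-\beta|k|^\gamma/2}$.

We identify $x$ with $e^{ix}$. Integrals with no differential are taken against the normalized Lebesgue measure $m$ on the circle. For a power series $\varphi$, let $[\varphi]_H$ be its part of degree less than $H$. Let $\|\varphi\|_\rho$ be its $L^2$ norm on $|z|=\rho$, and $\|\varphi\|=\|\varphi\|_1$. For $0<\rho\le 1$,
$$\|[\varphi]_H\|\le\rho^{-H}\|\varphi\|_\rho,\qquad \|[\varphi]_H\|_\infty^2\le H\|[\varphi]_H\|^2. \tag{1}$$

Put $U(z)=\sum_{j<H}u_jz^{H-1-j}$, so that $\operatorname{Var}Y=\int|U|^2f$. A *filter of memory $M$* is a polynomial $V$ with $\deg V<H+M$ and $[V]_H=U$. Its forecast $-\operatorname{Re}\sum_{k\ge H}V_kX_{H-1-k}$ has mean squared error at most $\int|V|^2f$. The minimum $e_M(U,f)$ of this integral is the optimal error from $M$ observations when $f$ is known.

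Let $G(f)=\exp\int\log f$. Let $\psi_f$ be the outer function with $|\psi_f|^2=f$ and $\psi_f(0)>0$; we set $\psi_f=0$ if $G(f)=0$. By the Wold decomposition,
$$e(U,f):=\lim_{M\to\infty}e_M(U,f)=\|[U\psi_f]_H\|^2 .$$
This quantity is nondecreasing in $f$. By orthogonality,
$$\mathbb E\big(\hat Y-\mathbb E[Y\mid X_i,\ i<0]\big)^2=\mathbb E(\hat Y-Y)^2-e(U,f)\ \ge\ e_N(U,f)-e(U,f). \tag{2}$$

We need three more facts. First, the Poisson kernel at radius $\rho$ is at least $v=(1-\rho)/(1+\rho)$. Hence
$$|\psi_g(z)|^2\le B\,G(g)^v\qquad(0\le g\le B,\ |z|\le\rho). \tag{3}$$

Second, let $G(f)>0$ and $f_\tau=fe^{\tau w}$, with $w\ge0$ integrable and $f_\tau$ bounded. Then $\psi_{f_\tau}=\psi_fe^{\tau\mathsf w/2}$, where $\mathsf w$ is the Herglotz transform of $w$. Differentiating gives
$$\frac{d}{d\tau}e(U,f_\tau)=\int\big|[U\psi_{f_\tau}]_H\big|^2w. \tag{4}$$

Third, we use the Remez inequality [12]. A polynomial of degree $d$ that is bounded by $1$ outside a subset of the circle of length $\delta<2\pi$ is bounded everywhere by $T_d(\sec(\delta/4))$, where $T_d$ is the Chebyshev polynomial. Combine this with Markov's inequality. If $f\ge\theta$ outside an arc of length $\delta\le\delta_0<2\pi$, and $\deg V\le d$, we get
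$$\|V\|_\infty^2\le \frac{C}{\theta\delta}\,e^{Cd\delta}\int|V|^2f,\qquad C=C(\delta_0). \tag{5}$$
Every $f\in\mathcal F$ exceeds $1/2$ on an arc of length $c$, because $r_0=1$ and $|f'|\le C$. Therefore
$$\operatorname{Var}Y\le1\quad\Longrightarrow\quad\|U\|_\infty^2\le e^{C_0H}. \tag{6}$$

## 2 Construction of the predictor

Call $g$ *$n$-flat at $x$* if $|g^{(j)}(x)|\le e^{-n}$ for $0\le j<n$. A density with no flat point can be regularized cheaply. A density with a flat point has a small innovation variance.

**Lemma 2.1.** *Let $\gamma\ge1/2$, $f\in\mathcal F$, and $g=f+\epsilon_0$ with $0\le\epsilon_0\le1$.*

*(a) If $g$ is nowhere $n$-flat, then for all $\epsilon>0$,*
$$m\{g\le\epsilon\}\le Cn^6\epsilon^{1/(2n)},\qquad\int\log(1+\epsilon/g)\le Cn^7\epsilon^{1/(2n)}.$$

*(b) If $\gamma<1$ and $g$ is $n$-flat somewhere, then $\log G(g)\le C-cn^{2-1/\gamma}$.*

*(c) If $\gamma=1/2$ and $f$ is $n$-flat at $x_0$, then for $0<\tau<1/2$ and $t\neq0$,*
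$$f(x_0+t)\le C\tau^{-2}\Big(e^{-\tau^6n/2}+e^{-(1-2\tau)^2\beta^2/(2|t|)}\Big).$$

Next we define a finite dictionary. For $1/2\le\gamma<1$ and $1\le n\le n_*:=\lfloor\sqrt N\Lambda^{-10}\rfloor$, set
$$K=\lceil(n\Lambda^2)^{1/\gamma}\rceil,\quad \eta=\tfrac\beta2K^{\gamma-1},\quad\epsilon=e^{-\beta K^\gamma/2},\quad s=\frac{n\Lambda^6}N,\quad M=\lfloor N/2\rfloor .$$
Let $\mathcal A_n$ be the set of polynomials $\big[\prod_{j=1}^K(1-\zeta_jz)^{-1}\big]_M$ with $\zeta_j\in N^{-8}(\mathbb Z+i\mathbb Z)$ and $|\zeta_j|<1$. Then $\log|\mathcal A_n|\le CK\Lambda$. Each $A\in\mathcal A_n$ gives a filter $V_A=A\,[U/A]_H$ of memory $M$.

**Lemma 2.2.** *Let $g$ be as in Lemma 2.1, nowhere $n$-flat, with $G(g)\ge\exp(-\Lambda^2n^{2-1/\gamma})$. Put $q=\epsilon_0+\epsilon+\sum_{|k|\le K}r_ke^{ikx}$. Then*
$$g+\epsilon/2\le q\le g+2\epsilon,\qquad\log\big(G(q)/G(g)\big)\le N^{-3}.$$
*Write $\psi_q=\sqrt{G(q)}\prod_{j\le K}(1-\alpha_jz)$ with $|\alpha_j|<1$, and define*
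$$\mathcal N=\{j:|\alpha_j|>e^{-s}\},\qquad S=\prod_{j\in\mathcal N}\frac{e^{-s/2}(1-\alpha_jz)}{1-e^{-s}\alpha_jz},\qquad\psi_1=\frac{\psi_q}S .$$
*Then $|\mathcal N|\le Cn\Lambda^4$, and $|\psi_1|^2\ge q$ on the circle. Moreover, some $A\in\mathcal A_n$ satisfies $|A\psi_1/\psi_1(0)-1|\le CN^{-5}$ on the closed unit disc.*

Finally we aggregate. A *committee* $(V_0,\mathcal V,\varsigma)$ consists of a pilot filter $V_0$, a finite set $\mathcal V$ of filters, and a number $\varsigma>0$. All filters have memory $M$. Given a list of committees, we play $T=\lfloor N/(2H)\rfloor$ rounds. The target in round $i$ is $Y_i=\sum_ju_jX_{iH+j}$.

1. Within each committee, clip the forecasts of $\mathcal V$ to the interval of radius $\Lambda\sqrt\varsigma$ around the pilot's forecast. Combine them by exponential weights for squared loss, with learning rate $1/(8\Lambda^2\varsigma)$.
2. Clip the committees' outputs to $[-\Lambda,\Lambda]$. Combine them by exponential weights with learning rate $1/(8\Lambda^2)$.

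The output of round $i$ is a function $F_i(X_{iH-N},\dots,X_{iH-1})$. Our predictor is
$$\hat Y=\frac1T\sum_{i=1}^TF_i(X_{-N},\dots,X_{-1}).$$

**Lemma 2.3.** *Suppose that $H\le N/4$, that there are at most $N^2$ committees, and that $\operatorname{Var}Y\le1$. For every committee with $\int|V_0|^2f\le\varsigma$,*
$$\mathbb E(\hat Y-Y)^2\le\min_{V\in\mathcal V}\int|V|^2f+\frac{CH\Lambda^2}N\big(\Lambda+\varsigma\log|\mathcal V|\big).$$

## 3 Asymptotic behavior of the minimax risk

All lower bounds below assume $L\ge L_0(\gamma,\beta)$. Some such condition is necessary, since for small $L$ the class is bounded away from zero. The upper bounds hold for every $L$.

**Theorem 3.1.** *Let $1/2<\gamma<1$ and $\mu=2\gamma/(2\gamma-1)$. For $N$ large and every $H\ge1$,*
$$c\min\Big(1,\frac{H^\mu}{N(\log N)^4}\Big)\le\mathcal R_{N,H}\le\min\Big(1,\frac{H^\mu(\log N)^C}{N}\Big).$$

At $\gamma=1/2$ the constant $\beta$ enters the exponent. Put $a=\beta^2/(4\pi)$ and
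$$\kappa(h)=\sup_{y\ge0}\big\{\min(1,a\tanh y)-4hy\big\}.$$
Then $\kappa(0)=\min(1,a)$, and $\kappa(h)>0$ exactly when $h<a/4$.

**Theorem 3.2.** *Let $\gamma=1/2$.*

*(i) If $H/\log N\to h\in[0,\infty)$, then $\mathcal R_{N,H}=N^{-\kappa(h)+o(1)}$.*

*(ii) If $\liminf H/\log N>\beta^2/(16\pi)$, then $\mathcal R_{N,H}\to1$.*

*(iii) For fixed $H$, we have $c\le N^{\min(1,a)}\mathcal R_{N,H}\le(\log N)^{C(H)}$ for $N$ large.*

Thus beyond the critical horizon no predictor improves asymptotically on the constant $0$.

**Theorem 3.3.** *If $\gamma\ge1$, then $c/N\le\mathcal R_{N,H}\le(\log N)^C/N$ for $N$ large and every $H$. If $\gamma<1/2$, then $\inf_N\mathcal R_{N,1}>0$, and $\inf_N\mathcal R_{N,H}\to1$ as $H\to\infty$.*

Every Sobolev ball of large enough radius contains $\mathcal F(1/4,1,L_0)$. The lower bounds also persist over strictly positive densities: replace $f$ by $(f+\epsilon)/(1+\epsilon)$ and let $\epsilon\downarrow0$. So the main theorem of [5] cannot hold uniformly in the spectral lower bound, for any estimator or any Sobolev exponent.

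We have not optimized the logarithmic factors. The predictor uses the class parameters, is nonlinear in $u$, and is not computationally efficient.

## 4 Prediction from a finite past with known covariance

By (2), $\mathcal R_{N,H}$ is at least the worst finite-past bias
$$\mathcal B_{N,H}=\sup\Big\{e_N(U,f)-e(U,f):\ f\in\mathcal F,\ \textstyle\int|U|^2f\le1\Big\}.$$

**Proposition 4.1.** *All lower bounds of Section 3 hold with $\mathcal B_{N,H}$ in place of $\mathcal R_{N,H}$.*

The theorems therefore also describe $\mathcal B_{N,H}$. In the worst case, ignorance of the covariance costs only logarithmic factors, or $N^{o(1)}$ in Theorem 3.2(i).

The examples come from stable laws. For $0<\gamma<1$, let $\phi$ be the density on $(0,\infty)$ with Laplace transform $\exp(-\beta t^\gamma/\cos(\pi\gamma/2))$, extended by zero. It is smooth and positive on $(0,\infty)$, and its Fourier transform has modulus $e^{-\beta|\xi|^\gamma}$. By [13, §2.5], $\log\phi(x)\sim-cx^{-p}$ as $x\downarrow0$, where $p=\gamma/(1-\gamma)$. For $\gamma=1/2$, it is a multiple of $x^{-3/2}e^{-2\pi a/x}$. Define
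$$f^{\delta}(x)=c_\delta\,\phi(x-\delta)\,\phi(2\pi-\delta-x),\qquad 0\le x\le2\pi,\quad0\le\delta\le1,$$
normalized so that $r_0=1$, and put $f_*=f^0$.

For $x,y\ge0$ we have $x^\gamma+y^\gamma\ge(x+y)^\gamma+(1-\gamma)\min(x,y)^\gamma$. Hence the convolution of $e^{-\beta|\xi|^\gamma}$ with itself is at most $Ce^{-\beta|\xi|^\gamma}$. It follows that $f^\delta\in\mathcal F$ for $L\ge L_0$. After increasing $L_0$, the class also contains
$$f_{(n)}=Z^{-1}\big(f_*+e^{-\beta n}\sin^{2n}(x/2)\big), \tag{7}$$
where $Z\in[1,2]$ normalizes $r_0$. This density has a zero of order $2n$ inside the well of $f_*$.

## 5 Appendix

### 5.1 Proof of Proposition 4.1

**The bound $c/N$.** For $f=1-\cos x$ and $H=1$, the classical moving average formula gives $e_N-e=1/(2N+2)$. Also, $\mathcal B_{N,H}$ is nondecreasing in $H$.

**The case $\gamma<1/2$.** Here $p<1$, so $G(f_*)>0$, whereas $G(f^\delta)=0$ for $\delta>0$. Take $U=1$. The error $e_N$ depends continuously on finitely many covariances. Letting $\delta\downarrow0$ gives
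$$\mathcal B_{N,H}\ge e_N(1,f_*)\ge\|[\psi_{f_*}]_H\|^2.$$
The right side is positive and tends to $1$ as $H\to\infty$.

**A comparison for $1/2\le\gamma<1$.** Let $f=f_{(n)}$ and $\delta=n/N$. Assume that $H\le N$, that $n\ge2\Lambda$, and that $\delta^{-p}/(n\Lambda)\to\infty$. Then $f\le2x^{2n}$ for $|x|\le\delta$, and $f\ge e^{-Cn}\delta^{2n}$ elsewhere. By (5), every filter of memory $N$ satisfies
$$\|V\|_\infty^2\le e^{Cn}\delta^{-2n-1}\int|V|^2f .$$
Put $J=[-c_2\delta,c_2\delta]$, $f_\tau=fe^{\tau\mathbf 1_J}$ and $\psi_\tau=\psi_{f_\tau}$, for $0\le\tau\le n$. If $c_2$ is a small constant, then $\int|V|^2(f_n-f)\le e^{-n}\int|V|^2f$. For $\int|U|^2f\le1$, this gives $e_N(U,f)\ge e(U,f_n)-e^{-n}$. By (4),
$$\mathcal B_{N,H}\ge\int_0^n\!\!\int_J\big|[U\psi_\tau]_H\big|^2\,dm\,d\tau-e^{-n}. \tag{8}$$

**The case $1/2<\gamma<1$.** By monotonicity, assume $H^{\mu/2}\le\sqrt N\Lambda$. Take $n=\lfloor c_1H^{\mu/2}/\Lambda\rfloor$ with $c_1$ small. If $n<2\Lambda$, the bound $c/N$ suffices. Otherwise (8) applies, because $p>1$. Moreover $\delta H\to0$.

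Split the integral of $\log f$ at $|x|=(n\Lambda)^{-1/p}$, and use one term of (7) on each part. Since $1-1/p=2/\mu$, this gives
$$\int\log(B/f)\le\lambda:=C(n\Lambda)^{2/\mu}.$$
We have $f\ge c$ for $|x|\ge\pi/4$. The Poisson formula then gives $|\psi_0|\ge c$ on the left half of the circle $|z|=e^{-1/\lambda}$. Hence $c\le\|[\psi_0]_H\|^2+e^{-2H/\lambda}$. For $c_1$ small, $\|[\psi_0]_H\|\ge c_3$, with $c_3$ independent of $c_1$.

Set $w_{\tau,x}(z)=\psi_\tau(z)/(1-e^{-ix}z)$ and $w=w_{0,0}$. Then $\|[w]_H\|\ge c_3/2$. Computing the coefficient of $z^{H-1}$ in $Uw_{\tau,x}$ shows that
$$\big|[U\psi_\tau]_H(e^{ix})\big|=\Big|\sum_{j<H}u_j\,(w_{\tau,x})_j\Big| .$$
Choose $u_j=B^{-1/2}w_j/\|[w]_H\|$. These numbers are real, and $\int|U|^2f\le1$.

Since $f_\tau\le Cx^4$, we have $|\psi_\tau(z)|\le C|1-z|^2$ in the disc. On $|z|=e^{-1/H}$, all points of $J$ are at distance at least $|1-z|/2$ from $z$. As $\operatorname{Re}\log(\psi_\tau/\psi_0)\ge0$, on this circle
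$$|\psi_\tau-\psi_0|\le|\psi_\tau|\,|\log(\psi_\tau/\psi_0)|\le Cn\delta\,|1-z| .$$
Thus $|w_{\tau,x}-w|\le Cn\delta\le Cc_1^2$ there, for $x\in J$. By (1), the integrand in (8) is at least $c$ when $c_1$ is small. So $\mathcal B_{N,H}\ge cn^2/N$, which proves the claim.

**The exponent for $\gamma=1/2$.** Fix $0<t<1$ and take $n=\lfloor N^{t/2}\rfloor$. On the circle, the coefficient of $z^{j-1}$ in $\psi_\tau$ has modulus at most $|[\psi_\tau]_j|+|[\psi_\tau]_{j-1}|$. Therefore
$$\sum_{j=1}^H|[\psi_\tau]_j|^2\ge\tfrac14\|[\psi_\tau]_H\|^2\ge\tfrac14\|[\psi_0]_H\|^2 .$$
Averaging (8) over $U=z^{H-j}$, $1\le j\le H$, gives
$$\mathcal B_{N,H}\ge \frac{cn^2}{NH}\|[\psi_0]_H\|^2-e^{-n}. \tag{9}$$

Splitting the integral as before, and using $f\le f_*+e^{-\beta n}$, we find $\log(1/G(f))=(2a+o(1))\log n$. Also $\log f$ is bounded above, and it is bounded below away from $0$. So $\Lambda^{-1}\log(1/f)\,dm$ converges weakly to the mass $at$ at $0$. Consequently $\Lambda^{-1}\log|\psi_0(z)|^2\to-at\operatorname{Re}\frac{1+z}{1-z}$ locally uniformly. For every $y>0$, this gives
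$$\sum_j|(\psi_0)_j|^2e^{-4yj}=N^{-at\tanh y+o(1)}.$$

Give $j$ the law proportional to the terms of this sum. Chernoff's bound shows that $j/\Lambda$ tends in probability to $j(y)=at/(4\cosh^2y)$. If $j(y)<h$, then $\|[\psi_0]_H\|^2\ge N^{-at\tanh y+4yj(y)-o(1)}$. For $h>0$, let $y$ decrease to the maximizer of $at\tanh y-4hy$. We obtain
$$\|[\psi_0]_H\|^2\ge N^{-\sup_y\{at\tanh y-4hy\}-o(1)}.$$
For $h=0$, the same bound follows from $\|[\psi_0]_H\|^2\ge G(f)$.

Insert this in (9) and optimize over $t$. The function $1-t+at\tanh y-4hy$ is affine in $t$ and concave in $y$. By the minimax theorem,
$$\inf_{0<t<1}\sup_{y\ge0}\{1-t+at\tanh y-4hy\}=\kappa(h).$$

**The cutoff for $\gamma=1/2$.** We may assume $H\le N$. Take $f=f_*$, for which $e(U,f_*)=0$. Apply (5) with an arc of length $N^{-1/2}$. For $\epsilon=e^{-C\sqrt N}$ with $C$ large, and $\int|U|^2f_*\le1$, we get
$$e_N(U,f_*)\ge e(U,f_*+\epsilon)-e^{-\sqrt N}.$$
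Direct integration gives $2\lambda:=\log(1/G(f_*+\epsilon))=a\Lambda+O(1)$. In particular, $\mathcal B_{N,1}\ge cN^{-a}$.

On the circle write $\psi_{f_*+\epsilon}=E_\lambda\chi_\epsilon$, where $E_\lambda=e^{-i\lambda\cot(x/2)}$. Then $|\chi_\epsilon|^2=f_*+\epsilon$, and
$$\arg\chi_\epsilon(x)=\frac12\,\mathrm{p.v.}\!\int\Big(\cot\frac{x-y}2-\cot\frac x2\Big)\log(f_*+\epsilon)(y)\,dm(y).$$
Near $y=0$, the bracket is $O(|y|)$ and the logarithm is $O(1/|y|)$. So $\chi_\epsilon$ converges pointwise for $x\ne0$, and hence in $L^2$, to some $\chi$ with $|\chi|^2=f_*$.

Suppose that $H\ge(1+b)\lambda/2$ for a fixed $b>0$, and fix $0<\theta<1$. Let $U$ be a multiple of $(1-z)^k$ with $\int|U|^2f_*=1$. For a large fixed $k$, there is a smooth $\varphi$, supported in $\{\cot^2(x/2)\le\theta\}$, with $\|\varphi-U\chi\|\le\theta$. We have
$$\big\|(-i\partial_x-\lambda/2)(E_\lambda\varphi)\big\|\le\theta\lambda\|\varphi\|/2+\|\varphi'\| .$$
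Thus the part of $E_\lambda\varphi$ with Fourier index at least $H$ has norm at most $2\theta/b+o(1)$. Since $\|U\psi_{f_*+\epsilon}\|\ge1$,
$$e(U,f_*+\epsilon)\ge1-(\theta+2\theta/b)^2-o(1).$$
Let $\theta\downarrow0$, and note that $\lambda/2\sim(a/4)\Lambda$. ∎

### 5.2 Proof of Theorem 3.1

Only the upper bound remains. By monotonicity, and at the cost of a power of $\Lambda$, assume $H\ge\Lambda$. Fix $f\in\mathcal F$ and $U\neq0$ with $\int|U|^2f\le1$.

**Step 1: regularization.** Let $\epsilon_0\ge0$ be the least number such that $g=f+\epsilon_0$ satisfies $G(g)\ge e^{-C_1H}$. Then $\epsilon_0\le e^{-C_1H}$. If $\epsilon_0>0$, then $G(g)=e^{-C_1H}$. In that case (1), (3) and (6), with $\rho=1/2$, give $e(U,g)\le1/N$ for $C_1$ large.

By Lemma 2.1(b), $g$ is nowhere $n$-flat for $n=\lceil C_2H^{\mu/2}\rceil$ with $C_2$ large. If $n>n_*$, the bound $\mathcal R_{N,H}\le1$ suffices. Otherwise apply Lemma 2.2. By (6), $\int|U|^2q\le2$. By (1) and (4) with $w=\log(q/g)$,
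$$e(U,q)\le e(U,g)+2HN^{-3}\le e(U,f)+2/N. \tag{10}$$
We shall use $H\le n$, $H/\eta\le Cn\Lambda^2$ and $s\le1/(n\Lambda^{14})$.

**Step 2: growth of $|U|^2q$.** Put $F(w)=U(e^{iw})U(e^{-iw})q(w)$. For $|\operatorname{Im}w|\le\eta$, the terms of $q$ with $|k|>CH^{1/\gamma}$ contribute at most $1$ to $|F|$. This follows from (6), because $\eta|k|\le\beta|k|^\gamma/2$ for $|k|\le K$. The rest of $F$ is a trigonometric polynomial of degree at most $K_1=CH^{1/\gamma}$, with $L^1$ norm at most $3$. Hence
$$|F(w)|\le Ne^{K_1|\operatorname{Im}w|}\qquad(|\operatorname{Im}w|\le\eta). \tag{11}$$
Note that $K_1\le Cn$, since $1/\gamma\le\mu/2$.

**Step 3: counting zeros.** Fix $z$ with $|z|=e^{-1/H}$ and $U(z)\ne0$. Put
$$\Omega=\log\frac N{|U\psi_q(z)|^2}\ge0,\qquad\Sigma=\sum_{j\in\mathcal N}\frac1{|1-\alpha_jz|}.$$
We claim that
$$\Sigma\le Cn\Lambda^2(1+\Omega). \tag{12}$$

For real $t$, let $\ell(t)=|e^{it}-z|$ and $R(t)=\min(\eta,\ell(t))$. Both functions are $1$-Lipschitz, and $R\ge16s$. By (11) and Jensen's formula, $F$ has at most $C\big(\log(N/F(t))+K_1R(t)\big)$ zeros in the disc $|w-t|\le R(t)/2$.

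Each $j\in\mathcal N$ gives a zero $w_j$ of $F$, with $e^{iw_j}=1/\alpha_j$ and $|\operatorname{Im}w_j|\le s$. Let $t_j=\operatorname{Re}w_j$. This zero lies in the disc above whenever $|t-t_j|\le R(t_j)/4$. For such $t$, $R(t)\asymp R(t_j)$ and $\ell(t)\asymp|1-\alpha_jz|$. Integrating the count of zeros against $1/(R\ell)$ yields
$$\Sigma\le C\int\frac{\log(N/F)+K_1R}{R\ell}\le\frac C\eta\int\frac{\log(N/F)}{\ell^2}+CK_1\Lambda .$$
The function $(1-|z|^2)/\ell^2$ is the Poisson kernel at $z$, and $\log|U\psi_q|$ is subharmonic. So the last integral is at most $CH\Omega$. This proves (12).

**Step 4: moving the zeros.** At the same point $z$,
$$|\log S(z)|\le Cs\Sigma\le\theta(1+\Omega),\qquad\theta=Cn^2\Lambda^8/N\le C\Lambda^{-12}.$$
If $\Omega\le6\Lambda$, then $|1/S-1|\le C\theta\Lambda$. Otherwise, $|U\psi_q|\,|1/S-1|\le C\sqrt Ne^{-\Omega/4}\le C/N$. By (1),
$$\|[U\psi_1]_H-[U\psi_q]_H\|\le Cn^2\Lambda^9/N. \tag{13}$$

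Take $A$ from Lemma 2.2, and write $A\psi_1=\psi_1(0)(1+\xi)$, with $\|\xi\|_\infty\le CN^{-5}$. Then $V_A\psi_1=(1+\xi)[U\psi_1/(1+\xi)]_H$. Since $f\le|\psi_1|^2$, (10) and (13) give
$$\int|V_A|^2f\le(1+CN^{-5})\|[U\psi_1]_H\|^2\le e(U,f)+Cn^2\Lambda^9/N .$$

Apply Lemma 2.3 with the single committee $(U,\{V_A:A\in\mathcal A_n\},1)$, which does not depend on $f$. Since $HK\le Cn^2\Lambda^4$, (2) gives $\mathcal R_{N,H}\le Cn^2\Lambda^9/N$. ∎

### 5.3 Proof of Theorem 3.2

Let $H\le h_0\Lambda$, $0<\rho\le\rho_0<1$ and $v=(1-\rho)/(1+\rho)$. Constants may now depend on $h_0$ and $\rho_0$. We prove that
$$\mathcal R_{N,H}\le\Lambda^C\rho^{-2H}N^{-\min(1,av)}. \tag{14}$$
Taking $\rho=e^{-2y}$ gives the upper bound in (i). Taking $\rho=1/\Lambda$ gives the one in (iii).

Fix $f$ and $U$ with $\int|U|^2f\le1$. Let $n\ge1$ be the least integer such that $f$ is nowhere $n$-flat, or $n=n_*$ if there is none up to $n_*$. Then $f$ is $(n-1)$-flat at some $x_0$. Let $x_1\in(2\pi/N)\mathbb Z$ be nearest to $x_0$.

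**Step 1: the pilot.** Put $\tau=1/\Lambda$, $a'=(1-5\tau)a$, $s_0=\Lambda^7/n$ and $s_1=\Lambda^{-6}$. If $s_0\ge s_1$, let $\Phi=1$. Otherwise let
$$\Phi(z)=\exp\Big(-a'\int_{s_0}^{s_1}\frac{1+e^{-y-ix_1}z}{1-e^{-y-ix_1}z}\,\frac{dy}y\Big).$$
We claim that
$$\max_{|z|\le\rho}|\Phi|^2\le\Lambda^Cn^{-2av},\qquad\int|U/\Phi|^2f\le C. \tag{15}$$
Both bounds are clear when $\Phi=1$. In the other case, the first follows from $|\Phi|^2\le(s_1/s_0)^{-2a'v}$.

For the second, let $\omega=-\log|\Phi|^2$ on the circle. The Poisson kernel at radius $e^{-y}$ and angle $|t|\le\pi$ is at most $2y/(y^2+t^2)+y$. Also $|\omega'|\le Cs_0^{-2}\le N$, so we may recenter at $x_0$. Hence
$$\omega(x_0+t)\le C+\min\Big(\frac{4an}{\Lambda^7},\ \frac{2\pi a'}{|t|},\ \frac{4a}{\Lambda^6t^2}\Big).$$
For $|t|\ge\Lambda^{-3}$, $\omega$ is bounded. For $|t|\le\Lambda^{-3}$, use Lemma 2.1(c), with $\beta^2/2=2\pi a$ and $n>\Lambda^{13}$. It gives $fe^\omega\le e^{-c\Lambda^2}$, which outweighs (6). This proves (15).

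Let $Q=[\Phi]_H/\Phi$. Then $[Q]_H=1$, so $V_0=U[Q]_M$ is a filter. When $\Phi\neq1$, we have $|Q|\le CHe^{C/s_0}$ on $|z|\le e^{s_0/2}$. Since $s_0\ge\Lambda^{17}/\sqrt N$, Cauchy's estimates give $\|Q-[Q]_M\|_\infty\le e^{-\sqrt N}$. By (1) and (15),
$$\int|V_0|^2f\le\varsigma_n:=\Lambda^{C}\rho^{-2H}n^{-2av}. \tag{16}$$

**Step 2: a good filter.** We show that some $V\in\mathcal V:=\{V_0\}\cup\{V_A:A\in\mathcal A_n\}$ satisfies
$$\int|V|^2f\le e(U,f)+\Lambda^C\varsigma_nn^2/N. \tag{17}$$
If $n=n_*$, take $V_0$.

Otherwise, let $\epsilon_0\ge0$ be least such that $g=f+\epsilon_0$ has $G(g)\ge e^{-\Lambda^2}$. Then $g$ is nowhere $n$-flat. Since $\psi_1(0)^2=G(q)e^{s|\mathcal N|}$, Lemma 2.2 gives $A$ with
$$\int|A|^2g\le(1+\delta)G(g),\qquad\delta=Cn^2\Lambda^{10}/N .$$
Write $A\psi_g=\sqrt{G(g)}\,(1+\xi)$. Then $\xi(0)=0$ and $\|\xi\|^2\le\delta$, so $|\xi|\le1/2$ on $|z|\le\rho$.

Put $P=[U\psi_g/(1+\xi)]_H$, so that $V_A\psi_g=P(1+\xi)$. The first $H$ coefficients of this series are those of $U\psi_g$, and the others are those of $P\xi$. By (1),
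$$\int|V_A|^2g\le e(U,g)+4\delta H\rho^{-2H}\|U\psi_g\|_\rho^2 .$$
If $\epsilon_0=0$, then (15) gives $\|U\psi_f\|_\rho^2\le\Lambda^Cn^{-2av}$, and (17) follows. If $\epsilon_0>0$, then (3) and (6) give $\|U\psi_g\|_\rho^2\le e^{-c\Lambda^2}$. In that case (1) bounds $e(U,g)$ as well, and (17) follows again.

**Step 3: aggregation.** Use the committees $(V_0,\mathcal V,\varsigma_n)$ for all pairs $(n,x_1)$. We have $\log|\mathcal V|\le Cn^2\Lambda^5$. By Lemma 2.3, (16) and (17), the excess risk is at most $\Lambda^C(1+\varsigma_nn^2)/N$. Finally, $n^{2-2av}\le\max(1,N^{1-av})$, which gives (14). ∎

### 5.4 Proof of Theorem 3.3

Only the upper bound for $\gamma\ge1$ remains, and we may take $\gamma=1$. The class is compact in $C^\infty$ and consists of nonzero analytic functions. So there is $n_0$ such that no member is $n_0$-flat anywhere. Lemma 2.1(a) gives $\int f^{-1/(4n_0)}\le C$. By Jensen's inequality,
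$$|1/\psi_f(z)|\le C(1-|z|)^{-2n_0}.$$

For $f>0$, the identity $\psi_f(z)=\big(\sum r_kz^k\big)/\psi_f(1/z)$ continues $\psi_f$ to $|z|<e^\beta$. It gives $|(\psi_f)_j|\le Ce^{-\beta j/2}$. The same holds for every $f\in\mathcal F$, by applying this to $f+\epsilon$ and letting $\epsilon\downarrow0$. Thus $\mathbb E[X_j\mid X_i,\ i<0]$ has $L^2$ norm at most $Ce^{-\beta j/2}$.

If $\operatorname{Var}Y\le1$, then $\|\psi_f\sum u_jz^j\|\le1$. The bound on $1/\psi_f$ and Cauchy's estimates give $|u_j|\le C(j+1)^C$, whatever $H$ is. Let $Y'$ consist of the terms of $Y$ with $j<C'\Lambda$, for a large constant $C'$. The conditional expectations of $Y$ and $Y'$ differ by at most $1/N$ in $L^2$, and $\operatorname{Var}Y'\le\Lambda^C$. Apply Theorem 3.1 to $\Lambda^{-C/2}Y'$ in the larger class $\mathcal F(3/4,\beta,L)$. ∎

### 5.5 Proofs of the lemmas

**Proof of Lemma 2.1.** The covariance bound gives $\|g^{(j)}\|_\infty\le C^{j+1}j!^{1/\gamma}$.

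(a) Let $\nu=m\{g\le\epsilon\}>0$, $D=2n$ and $\delta=cn^{-4}$. Some interval $I$ of length $\delta$ meets $\{g\le\epsilon\}$ in a set of length at least $\nu\delta$. This set contains $D$ points spaced at least $\nu\delta/D$ apart. Let $P$ be the polynomial of degree less than $D$ that interpolates $g$ at them. For $j<n$, Lagrange's formula and Rolle's theorem give, on $I$,
$$|P^{(j)}|\le\epsilon\Big(\frac{D^2}{\nu\delta}\Big)^{D},\qquad|g^{(j)}-P^{(j)}|\le\delta^{D-j}\|g^{(D)}\|_\infty\le\tfrac12e^{-n},$$
provided $c$ is small. Since $g$ is nowhere $n$-flat, the first bound exceeds $e^{-n}/2$. This yields the estimate on $\nu$. The second estimate follows from
$$\int\log(1+\epsilon/g)=\int_0^\infty m\{g<\epsilon/(e^t-1)\}\,dt.$$

(b) Taylor's formula gives $g\le Ce^{-n}$ within distance $cn^{1-1/\gamma}$ of the flat point. Elsewhere $g\le B$.

(c) We use the classical link between Gevrey functions of order two and the heat equation. Put $\ell=\sqrt2\beta$ and
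$$W(t,y)=\sum_kr_ke^{ik(x_0+t)}\cosh\big(y\sqrt{ik}\big)=\sum_{j\ge0}f^{(j)}(x_0+t)\frac{y^{2j}}{(2j)!}.$$
For real $t$, this function is analytic and bounded by $B'=C\tau^{-2}$ on the square $|\operatorname{Re}y|+|\operatorname{Im}y|\le\ell':=(1-\tau)\ell$. It is real for real $y$. It satisfies $\partial_tW=\partial_y^2W$ and $W(t,0)=f(x_0+t)$. Flatness and the bound $\|f^{(j)}\|_\infty\le C(2j)!(2/\beta)^{2j}$ give $|W(0,y)|\le B'e^{-n}$ for $|y|\le\beta/4$.

Let $y_0=0$, $R_i=(\ell'-y_i)/2$ and $y_{i+1}=y_i+R_i/4$. Let $M_i$ be the maximum of $|W(0,\cdot)|/B'$ on $|y-y_i|\le R_i/4$. The disc $|y-y_i|\le R_i$ lies in the square, so the three circles theorem gives $M_{i+1}\le M_i^{1/2}$. Also $\ell'-y_i=(7/8)^i\ell'$. Hence $y_i$ passes $\ell'':=(1-2\tau)\ell$ at an index with $2^{-i}\ge\tau^6/2$. Since $W$ is even in $y$, we get $|W(0,y)|\le B'e^{-\tau^6n/2}$ on $[-\ell'',\ell'']$.

For $t>0$ and $\nu>0$, the maximum principle on this interval gives
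$$W(t,y)\le B'e^{-\tau^6n/2}+B'e^{\nu^2t}\,\frac{\cosh\nu y}{\cosh\nu\ell''}.$$
Evaluate at $y=0$ with $\nu=\ell''/(2t)$. For $t<0$, reflect $f$ about $x_0$. ∎

**Proof of Lemma 2.2.** For $N$ large, $\sum_{|k|>K}|r_k|\le\epsilon/2$. This gives the bounds on $q$, and Lemma 2.1(a) gives the bound on $G(q)/G(g)$. The factorization of $\psi_q$ is the Fejér–Riesz theorem.

We have $|q(w)|\le B$ for $|\operatorname{Im}w|\le\eta$. Averaging $\log|q|$ over the line $\operatorname{Im}w=\eta$ gives
$$\sum_j(\eta+\log|\alpha_j|)_+\le\log(B/G(q)).$$
Since $s\le\eta/2$ and $1/\eta\le Cn^{1/\gamma-1}\Lambda^2$, we get $|\mathcal N|\le Cn\Lambda^4$. For $|z|=1$, $|\alpha|\le1$ and $0<\rho<1$,
$$|1-\rho\alpha z|^2-\rho|1-\alpha z|^2=(1-\rho)(1-\rho|\alpha|^2)\ge0 .$$
Thus $|S|\le1$ and $|\psi_1|^2\ge q\ge e^{-Cn\Lambda^2}$ on the circle.

The polynomial $\psi_1$ has no zero in $|z|<e^s$. Dividing a polynomial of degree at most $K$ by a factor $1-\alpha z$, with $|\alpha|\le1$, multiplies the $\ell^1$ norm of its coefficients by at most $K$. Since $K\le N$ and $Ks\le n$, it follows that $|\psi_1|\le e^{Cn\Lambda^5}$ on $|z|\le e^s$. Harnack's inequality, on discs of radius $e^s-1$ centered on the unit circle, now gives $|\psi_1|\ge e^{-Cn\Lambda^5}$ on $|z|=e^{s/2}$.

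Write $\psi_1=\psi_1(0)\prod(1-\alpha_j'z)$. Round each $\alpha'_j$ toward zero to a lattice point $\zeta_j$, and put $\Pi=\prod(1-\zeta_jz)$. On $|z|\le e^{s/2}$, each factor of $\psi_1$ has modulus at least $s/4$. Hence $\psi_1(0)\Pi/\psi_1=1+O(N^{-6})$ there. Let $A=[1/\Pi]_M$. By Cauchy's estimates, on the unit disc,
$$|A-1/\Pi|\le s^{-1}e^{Cn\Lambda^5-Ms/2}\le e^{-n\Lambda^6/6}.$$
Multiplying by $\psi_1/\psi_1(0)$ completes the proof. ∎

**Proof of Lemma 2.3.** We use the following bound [4, §3.3]. Suppose that in each round the target and all forecasts lie in an interval of length $2R$. Then exponential weights with learning rate $1/(8R^2)$ have regret at most $8R^2$ times the logarithm of the number of experts.

Fix a committee as in the statement and $V\in\mathcal V$. Let $E$ be the event that, in every round, $|Y_i|\le\Lambda$ and the pilot's error is at most $\Lambda\sqrt\varsigma$. Gaussian tails give $\mathbb P(E^c)\le4Ne^{-\Lambda^2/2}$.

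On $E$, neither clipping step increases the loss for this committee. So our cumulative loss exceeds that of $V$ by at most $8\Lambda^2\varsigma\log|\mathcal V|+16\Lambda^3$. On $E^c$, we use $|F_i|\le\Lambda$ and the Cauchy–Schwarz inequality, which give a contribution of at most $1/N$ per round. Finally, convexity and stationarity give
$$\mathbb E(\hat Y-Y)^2\le\frac1T\sum_{i=1}^T\mathbb E\big(F_i(X_{iH-N},\dots,X_{iH-1})-Y_i\big)^2,$$
and $T\ge N/(4H)$. ∎
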